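# The Value of Imprecision in Forecasts

Claude

*Autonomous unpublished manuscript*

## Abstract

How much can a decision maker gain from being told a set of probabilities instead of a single one? Fröhlich and Williamson (2024) argue that imprecise forecasts become useful when the loss function is unknown to the forecaster, but their argument gives no magnitude. We determine the magnitude up to logarithmic factors in the exponent. With $k$ labels, the largest factor by which imprecision can improve a guarantee over all nonnegative losses is $\exp(k^{1/2+o(1)})$. For the lower bound, we construct a data model on which one imprecise forecast is within $1+\varepsilon$ of the Bayes risk, for every loss and every distribution in the model. On the same model, every precise forecast misses the optimal IP score by a factor $\exp(\Omega(\sqrt{\varepsilon k}/\log^2k))$ for some loss. For the upper bound, we round any imprecise forecast to a precise one at the cost of a factor $\exp(O(\sqrt{k\log k}))$, whatever the data model.

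## 1 Introduction

Fröhlich and Williamson (2024) evaluate a forecast through the actions it recommends. An agent acts on the forecast by the MinMax principle. The *IP score* is the agent's worst expected loss over a set of data distributions.

Two of their results bear on whether forecasts should be imprecise. For a fixed loss, a precise forecast is optimal under a uniqueness condition (their Proposition 2.10). Among constant forecasts, however, the true set strictly beats any competitor with a different closed convex hull on some loss (their Proposition 2.8, "strong" propriety). In terms of score, the case for imprecision therefore rests mainly on serving many losses at once.

We ask how far strong propriety can be strengthened. Without features, the advantage of imprecision is at most a factor $k$. With features, it is not evident that the advantage is bounded at all, because the numbers of features, groups and actions are unrestricted. We show that it is bounded by a function of $k$ alone, and that this function grows like $e^{\sqrt k}$ up to logarithmic factors in the exponent. Section 2 states the result and gives the rounding. Section 3 contains the example. All proofs are in the appendix.

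### 1.1 Data Models, Losses and Forecasts

Let $\mathcal X$ be a finite set of features and $\mathcal Y$ a set of $k\ge2$ labels. A *data model* is a nonempty set $\mathcal P$ of distributions on $\mathcal X\times\mathcal Y$.

A *loss* is a function $\ell:\mathcal A\times\mathcal Y\to[0,\infty)$ on any finite ordered action set. We identify it with its *menu*, the ordered list of vectors $g=\ell(a,\cdot)$. We write $e_y$ for a unit vector.

A *forecast* assigns to each $x$ a nonempty set $\mathcal Q(x)$ of distributions on $\mathcal Y$. It is *precise* if all these sets are singletons. The agent takes the first action of the menu that minimizes
$$\overline R_{\mathcal Q(x)}(g)=\sup_{Q\in\mathcal Q(x)}\langle Q,g\rangle .$$
Calling this action $a_{\mathcal Q(x)}$, put
$$\operatorname{Score}(\mathcal Q,\ell)=\sup_{P\in\mathcal P}\mathbb E_P\,\ell(a_{\mathcal Q(X)},Y),\qquad V(\ell)=\min_{a:\mathcal X\to\mathcal A}\ \sup_{P\in\mathcal P}\mathbb E_P\,\ell(a(X),Y).$$
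Adding actions to a menu cannot increase $V$. The upper probabilities $q_y(x)=\overline R_{\mathcal Q(x)}(e_y)$ satisfy
$$\max_y q_y(x)g_y\ \le\ \overline R_{\mathcal Q(x)}(g)\ \le\ \sum_y q_y(x)g_y\qquad(g\ge0).\tag{1}$$

## 2 Precise versus Imprecise Forecasts

**Definition 2.1.** Let $1\le\rho<\infty$. A forecast $\mathcal Q$ is *$\rho$-optimal* if $\operatorname{Score}(\mathcal Q,\ell)\le\rho V(\ell)$ for every loss $\ell$. The *value of imprecision* $\Gamma_k$ is the infimum of all $\Gamma$ with the following property: whenever a data model with $k$ labels has a $\rho$-optimal forecast, it has a $\Gamma\rho$-optimal precise forecast.

**Theorem 2.2.** *The value $\Gamma_k$ is finite for every $k$. There are absolute constants $c,C>0$ such that, for all large $k$,*
$$\exp\!\big(c\sqrt k/\log^2k\big)\ \le\ \Gamma_k\ \le\ \exp\!\big(C\sqrt{k\log k}\big).$$

This follows from Proposition 2.5 and from Proposition 3.1 with $\varepsilon=1$.

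**Remark 2.3.** Fröhlich and Williamson use the benchmark $\operatorname{IP\text{-}Score}^*(\ell)=\min_{\mathcal Q}\operatorname{Score}(\mathcal Q,\ell)$. It lies between $V(\ell)$ and $kV(\ell)$. Indeed, for an action $g$ and any $\eta>0$, the forecast $p_y\propto1/(g_y+\eta)$ recommends an action that is at most $k(g+\eta)$ in every coordinate. Theorem 2.2 therefore holds for either benchmark.

### 2.1 Two Settings with Small Gains

A large gain requires both features and losses with more than two values.

**Proposition 2.4.**

1. *If $|\mathcal X|=1$, there is a $k$-optimal precise forecast.*
2. *If a forecast is $\rho$-optimal over $\{0,1\}$-valued losses, then some precise forecast is $k\rho$-optimal over these losses.*

The proof is in Appendix A.1.

### 2.2 Reduction to Precise Forecasts via Rounding

A natural attempt in general is to normalize the upper probabilities. The difficulty is that a menu can tell slightly different precise forecasts apart and draw a separate mistake from each. We therefore round coarsely, so that nearby forecasts tend to coincide.

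Fix an integer $L\ge2$ and let $B=k^L$. At a feature $x$, for the labels with $q_y(x)>0$, write
$$\lfloor\log_kq_y(x)\rfloor+\sigma(x)=Lm_y(x)+r_y(x),\qquad 0\le r_y(x)<L,$$
with integers $m_y,r_y$. Choose the shift $\sigma(x)\in\{0,\dots,L-1\}$ so that at most $2k/L$ labels have $r_y(x)\in\{0,L-1\}$. Such a shift exists by averaging. Set $p_y(x)\propto B^{m_y(x)}$, with $p_y(x)=0$ if $q_y(x)=0$.

**Proposition 2.5 (Rounding).** *If $\mathcal Q$ is $\rho$-optimal, then $p$ is $2k^{2L+3}4^{k/L}\rho$-optimal.*

The proof is in Appendix A.2. Taking $L$ of order $\sqrt{k/\log k}$ gives the upper bound of Theorem 2.2. The rounding needs no knowledge of the data model.

## 3 A Data Model That Requires Imprecision

Even a precise forecaster who knows the data model cannot do much better than this rounding.

**Proposition 3.1 (Separation).** *There is an absolute $c>0$ such that, for every $\varepsilon\in(0,1]$ and $k\ge k_0(\varepsilon)$, some finite data model $\mathcal P$ with $k$ labels has the following properties.*

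1. *There is a forecast $\mathcal Q$ such that, for every loss $\ell$ and every $P\in\mathcal P$,*
$$\mathbb E_P\,\ell(a_{\mathcal Q(X)},Y)\le(1+\varepsilon)\min_{a:\mathcal X\to\mathcal A}\mathbb E_P\,\ell(a(X),Y).$$
*In particular, $\mathcal Q$ is $(1+\varepsilon)$-optimal.*
2. *No precise forecast is $\exp(c\sqrt{\varepsilon k}/\log^2k)$-optimal.*

The model places two demands on a forecast. It must roughly follow a slowly changing vector of label weights. It must also be nearly constant on certain subsets of labels along certain sequences of features. A single probability cannot meet both demands. A set of probabilities can, because different members of the set can be active on different subsets.

### 3.1 Positions and Tests

Let $h$ be the largest integer with $K:=\binom{2h}{h}\le k-5$. Then $K=\Theta(k)$ and $h=\Theta(\log k)$. Call the elements of $[2h]$ *colours*, and let $Z$ be the family of all $h$-element sets of colours. The labels are the members of $Z$ together with $0,*,+,-,\bot$. Any remaining labels never occur.

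Set
$$\delta=\frac{\varepsilon}{4h^2},\qquad D=\frac{c_0\sqrt{\varepsilon K}}{\ln^2K},\qquad n=\Big\lceil\frac{2D+1}{\delta}\Big\rceil,\qquad W=\lceil e^{7D}\rceil,$$
$$\beta=\frac{\varepsilon}{10K},\qquad\eta=\frac{\varepsilon}{10W},\qquad\Lambda=\frac{2e^{\delta n}}{\eta}.$$
For a small absolute constant $c_0$ and $k\ge k_0(\varepsilon)$, we have $h\ge2$ and
$$\ln W+3<\frac{K}{32h(n+1)(1+\ln K)},\qquad e^D\ge\frac{13e^2K^2(K+2)}{\beta}.\tag{2}$$
In the first inequality, the left side is $O(D)$ and the right side is $\Omega(D/c_0^2)$.

For each $z\in Z$, colour the edges of the path $0,1,\dots,n$ cyclically with the $h$ colours in $z$. For $A\subsetneq z$, let $\pi_A^z(j)$ be the smallest vertex reachable from $j$ along edges with colours in $A$. For $A=z$, put $\pi^z_z(j)=j$. In all cases,
$$j-h<\pi_A^z(j)\le j.\tag{3}$$
We abbreviate $\pi^z_{\{\alpha\}}$ to $\pi^z_\alpha$. Its level sets are the edges of colour $\alpha$ and the remaining single vertices.

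Let $Z_\alpha=\{z\in Z:\alpha\in z\}$. For nonempty $I\subseteq Z_\alpha$, an *$(\alpha,I)$-cell* is a level set of the map
$$\{0,\dots,n\}^Z\ni\xi\longmapsto(\pi^z_\alpha(\xi_z))_{z\in I}.$$
Let $s$ be the number of triples $(\alpha,I,\text{cell})$, and put $m=s(K+1)W$.

A *position* is a pair $x=(i,\xi)$ with $i\in[m]^{Z\cup\{0\}}$ and $\xi\in\{0,\dots,n\}^Z$. Its weights on the labels $\mathcal Y_0=Z\cup\{0,*\}$ are
$$u_z(x)=\Lambda^{-i_z}e^{\delta\xi_z}\quad(z\in Z),\qquad u_0(x)=\Lambda^{-i_0},\qquad u_*(x)=1.$$
An *$(\alpha,I)$-chain* is a sequence of positions $x_1,\dots,x_W$ such that:

- their $\xi$-parts lie in one $(\alpha,I)$-cell;
- $i_z$ is constant for $z\in I$;
- every other coordinate of $i$, including $i_0$, strictly increases.

A *test* charges a cost to any assignment of vectors $g^x\in[0,\infty)^{\mathcal Y_0}$ to the positions. It also has a *head* position and a *default* vector. We use all tests of the following two kinds.

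| Test | Head | Cost | Default |
|---|---|---|---|
| Point test of a position $x$ and a label $y\in\mathcal Y_0$ | $x$ | $\langle u(x),g^x\rangle$ | $e_y/u_y(x)$ |
| Chain test of $x_1,\dots,x_W$ | $x_1$ | $\langle u(x_1),g^{x_1}\rangle+\beta\sum_ju_0(x_j)g_0^{x_j}$ | $e_*$ |

Playing the default everywhere costs exactly $1$.

**Lemma 3.2 (Every precise forecast fails a test).** *Let $p$ assign a vector in $[0,\infty)^{\mathcal Y_0}$ to each position. Then there are a test and a menu containing its default such that playing the first minimizer of $\langle p(x),\cdot\rangle$ at each $x$ costs at least $e^D$.*

The proof is in Appendix A.3.

### 3.2 From Tests to a Data Model

We use many copies of the positions, so that a loss can single out one test. Let $\mathcal T$ be the set of tests. Let $b\ge1$ be the largest cost that any test charges for playing the default of any test everywhere. Fix an integer $R\ge b|\mathcal T|$.

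The *copies* are the points of the grid $[R]^{\mathcal T}$, which we also number by distinct positive integers $c$. The features are the pairs $(x,c)$ of a position and a copy, together with one further point $x_\bot$.

Let $T\ge2Re^D$ be large enough for (5) below. The cost of a test $t$ is integration against a measure on positions and labels. Let $\mu_{t,c}$ be this measure placed in copy $c$, with additional masses $T^{2c}$ on label $+$ and $T^{-2c}$ on label $-$ at the head of $t$.

For every $t\in\mathcal T$ and every grid line parallel to axis $t$, form the sum of $\mu_{t,c}$ over the copies on that line. Divide all these sums by one common constant so that they have mass at most $1$. Put the missing mass on $(x_\bot,\bot)$. The resulting distributions form $\mathcal P$.

Part 2 of Proposition 3.1 is deduced from Lemma 3.2 in Appendix A.4.

### 3.3 The Imprecise Forecast

For a position $x=(i,\xi)$ and a set $A$ of at most $h$ colours, define a vector on $Z$ by
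$$f^{x,A}_z=\begin{cases}\Lambda^{-i_z}\exp\!\big(\delta h|A|+\delta\pi^z_A(\xi_z)\big)&\text{if }A\subseteq z,\\0&\text{otherwise.}\end{cases}$$
Put $F_x(g)=\max_A\sum_{z\in Z}f_z^{x,A}g_z$. The choice $A=\emptyset$ and (3) give
$$\sum_{z\in Z}u_z(x)g_z\ \le\ F_x(g)\ \le\ e^{\delta h^2}\sum_{z\in Z}u_z(x)g_z\qquad(g\ge0).\tag{4}$$
We require
$$T^2\ge(1+1/\eta)\max_{x,A}\|f^{x,A}\|_1.\tag{5}$$
At the feature $(x,c)$, extend each $f^{x,A}$ to the labels $0,*,+,-$ by the entries
$$u_0(x),\qquad 1,\qquad T^{2c}-\|f^{x,A}\|_1,\qquad T^{-2c},$$
and by zero elsewhere. These vectors have the same total mass for all $A$. Their normalizations form $\mathcal Q(x,c)$. At $x_\bot$, forecast the label $\bot$ with certainty.

Appendix A.5 proves that this forecast satisfies part 1 of Proposition 3.1.

## 4 Related Work

The closest result is the strong propriety of Fröhlich and Williamson (2024), which gives a strict inequality for constant forecasts. Their reduction to precise forecasts builds on Grünwald and Dawid (2004). Verma et al. (2024) and Bailie and Derr (2025) study the same loss-dependent maximum entropy solution in multi-distribution learning. Lim and Park (2026) examine the updating of least favourable priors, which also depend on the decision problem.

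Grünwald and Halpern (2011) analyse when conditioning a set of probabilities preserves minimax optimality. Van Ommen et al. (2016) identify updating problems whose minimax solution is independent of the loss. Omniprediction (Gopalan et al., 2022) asks for one predictor that serves many losses under a single distribution. We know of no earlier bound, in either direction, that determines the growth of $\Gamma_k$ or shows that it is finite.

Several ingredients have precedents. Shifted grids are a standard device (Hochbaum and Maass, 1985). Vander Woude et al. (2023) show that a rounding map with bounded error must take many values on some small cube. Lemma 3.2 needs a statement of this kind for prescribed cells and coordinate projections, which we prove with a leave-one-out argument in the spirit of Haussler et al. (1994). Menus that draw a separate payment from many separated types appear in multi-item pricing (Briest et al., 2015; Hart and Nisan, 2019). In our example, the loss on label $0$ plays the role of the payment.

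## 5 Discussion

Strong propriety can be strengthened from a strict inequality to a superpolynomial separation, attained by a forecast that is nearly Bayes optimal for every group. It cannot be strengthened to a separation exponential in $k$. At fixed $k$, it cannot be made unbounded by adding features, groups or actions.

These conclusions concern relative error, losses that depend on the outcome only through the label, and agents who take forecasts at face value. The example uses very many features and very small probabilities, so it makes no prediction about typical data sets. A factor of order $\log^{5/2}k$ remains between the two bounds on $\log\Gamma_k$.

## A Appendix

### A.1 Proof of Proposition 2.4

For part 1, let $q_y=\sup_{P\in\mathcal P}P(Y=y)$ and forecast $p\propto q$. If $p$ recommends $g$ and $g^*$ is optimal, then (1) gives
$$\overline R_{\mathcal P}(g)\le\langle q,g\rangle\le\langle q,g^*\rangle\le k\overline R_{\mathcal P}(g^*).$$

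For part 2, order the labels at $x$ as $y_1,\dots,y_k$ by decreasing $q_y(x)$, and set $p_{y_j}(x)\propto2^{-j}$. Let $\ell^y$ be the menu $\ell$ with $e_y$ inserted first.

Suppose the action recommended by $p(x)$ has loss $1$ on $y_j$. Since $y_j$ outweighs all later labels together, every action of $\ell$ has loss $1$ on one of $y_1,\dots,y_j$. Every action of $\ell$ therefore has upper expectation at least $q_{y_j}(x)$, and $\mathcal Q(x)$ selects $e_{y_j}$ from $\ell^{y_j}$. Consequently
$$\operatorname{Score}(p,\ell)\le\sum_y\operatorname{Score}(\mathcal Q,\ell^y)\le k\rho V(\ell).\qquad\square$$

### A.2 Proof of Proposition 2.5

Fix a loss $\ell$, a distribution $P\in\mathcal P$ and a label $y$. Write $H(u)=\min_{g\in\ell}\langle u,g\rangle$. Let $E$ be the set of features with $P(x,y)\,\ell(a_{p(x)},y)>0$.

For $x\in E$ we have $q_y(x)>0$. Otherwise, inserting a large multiple of $e_y$ first in the menu would contradict $\rho$-optimality. Thus $H(p(x))>0$. Rescale $p(x)$ to a vector $u(x)$ whose nonzero entries are integer powers of $B$ and which satisfies $1\le H(u(x))<B$. Define
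$$\tau(x)=u_y(x)\,\ell(a_{p(x)},y),\qquad w(x)=P(x,y)/u_y(x).$$
We must bound $\sum_{x\in E}\tau(x)w(x)$.

*Step 1: reduction to antichains.* Write $x'\succ x$ if $u(x')\ge u(x)$ coordinatewise and $u_y(x')>u_y(x)$. In that case $u_y(x)\le u_y(x')/2$. Evaluating the action $a_{p(x')}$ under $u(x)$ gives
$$H(u(x))\le H(u(x'))-\tau(x')/2.$$
Attach to each $x$ the interval $\big(H(u(x))-\tau(x)/2,\ H(u(x))\big]\subset(0,B)$. Comparable features have disjoint intervals. So the set $E_\theta$ of features whose interval contains $\theta$ is an antichain, and
$$\sum_{x\in E}\tau(x)w(x)=2\int_0^B\sum_{x\in E_\theta}w(x)\,d\theta.\tag{6}$$

*Step 2: the weight of an antichain.* Choose a uniformly random set $U$ of labels. Let $E'$ consist of those $x\in E_\theta$ for which every label with $r_z(x)=0$ is in $U$ and every label with $r_z(x)=L-1$ is outside $U$. Each $x\in E_\theta$ belongs to $E'$ with probability at least $4^{-k/L}$.

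For $x\in E'$, put $v_z(x)=u_z(x)k^{r_z(x)}$, with $v_z(x)=0$ if $q_z(x)=0$. There is $\lambda_x>0$ such that $v_z(x)\le\lambda_xq_z(x)<kv_z(x)$ whenever $q_z(x)>0$. Let $N_x=\lambda_x\overline R_{\mathcal Q(x)}$.

For each $x\in E'$, add to the menu an action $g^x$ with $g^x_z=k^{-3}/v_z(x)$. Where $v_z(x)=0$, use a sufficiently large finite number. By (1), for $x,x'\in E'$:

- $N_x(g^x)<1/k$.
- Every original action $g$ has $N_x(g)\ge\max_zu_z(x)g_z\ge H(u(x))/k\ge1/k$.
- If $u_z(x)>u_z(x')$ for some $z$, then $N_x(g^{x'})\ge1/k$.

The last item holds by the choice of the large number if $u_z(x')=0$. Otherwise
$$v_z(x)/v_z(x')\ge k^{L+r_z(x)-r_z(x')}\ge k^2,$$
because the definition of $E'$ excludes $(r_z(x),r_z(x'))=(0,L-1)$.

Hence $\mathcal Q(x)$ selects some $g^{x'}$ with $u(x')\ge u(x)$. As $E_\theta$ is an antichain, $u_y(x')=u_y(x)$, and so $g^{x'}_y\ge1/(k^2Bu_y(x))$. Applying $\rho$-optimality to the enlarged menu gives $\sum_{x\in E'}w(x)\le k^2B\rho V(\ell)$. Averaging over $U$ yields
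$$\sum_{x\in E_\theta}w(x)\le4^{k/L}k^2B\rho V(\ell).$$
Insert this into (6), sum over $y$, and take the supremum over $P$. $\square$

### A.3 Proof of Lemma 3.2

*Step 1: point tests.* Suppose that at some position $p_y/u_y\ge e^Dp_{y'}/u_{y'}$ for two distinct labels. Then $p$ takes the first action of the menu $(e^De_{y'}/u_{y'},\ e_y/u_y)$. It pays $e^D$ in a point test, and we are done.

Otherwise all entries of $p$ are positive. Normalize so that $p_*=1$. Then $|\ln(p_y/u_y)|<D$ at all positions and labels. Put $\varphi_z(i,\xi)=\ln(\Lambda^{i_z}p_z(i,\xi))$ for $z\in Z$, so that
$$|\varphi_z(i,\xi)-\delta\xi_z|<D.\tag{7}$$

*Step 2: some cell carries many different forecasts.* Call an $(\alpha,I)$-cell *rich at $i$* if it contains $W$ points $\xi$ whose vectors $\varphi_I(i,\xi)$ are pairwise at $\ell_\infty$-distance at least $2/K$. We claim that every $i$ has a rich cell.

Suppose some $i$ has none. Let $\xi$ be uniform, and let $\theta$ be independent and uniform on $[D,D+1]$. Define the bits $b_z=\mathbf 1\{\varphi_z(i,\xi)>\theta\}$. By (7), $b_z=0$ when $\xi_z=0$, and $b_z=1$ when $\xi_z=n$. We write $\operatorname{Ent}$ for Shannon entropy in nats.

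On each $(\alpha,I)$-cell, the values of $\varphi_I$ are covered by fewer than $W$ balls of radius $2/K$. Assign each $\xi$ to one ball containing its value. Given this ball and $\theta$, the bit $b_z$ is determined unless $\theta$ is within $2/K$ of the centre's $z$-coordinate. The expected number of such coordinates is at most $4$. Therefore
$$\operatorname{Ent}\big(b_I\mid(\pi^z_\alpha(\xi_z))_{z\in I},\theta\big)\le\ln W+4\ln2<\ln W+3 .$$
By the chain rule, and since conditioning reduces entropy, for every $I\subseteq Z_\alpha$,
$$\sum_{z\in I}\operatorname{Ent}\big(b_z\mid b_{I\setminus\{z\}},(\pi^w_\alpha(\xi_w))_{w\in I},\theta\big)\le\ln W+3.\tag{8}$$

For an ordering of $Z$, let $\mathcal F_z$ consist of $\theta$ and all pairs $(\xi_w,b_w)$ with $w$ before $z$. Define
$$\Sigma=\sum_{z\in Z}\ \sum_{\alpha\in z}\operatorname{Ent}\big(b_z\mid\mathcal F_z,\pi_\alpha^z(\xi_z)\big).$$
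Take a uniformly random ordering and fix $\alpha$. Given the set $I$ of the first $j$ members of $Z_\alpha$, the $j$-th member is uniform in $I$. Its term in $\Sigma$ conditions on at least as much as its term in (8), so it has expectation at most $(\ln W+3)/j$. We may thus fix an ordering with
$$\Sigma\le2h(1+\ln K)(\ln W+3).\tag{9}$$

Since the bits are functions of $(\xi,\theta)$, the chain rule also gives
$$K\ln(n+1)=\sum_z\big[\operatorname{Ent}(\xi_z\mid\mathcal F_z)+\operatorname{Ent}(b_z\mid\mathcal F_z,\xi_z)\big].$$
The second terms sum to at most $\Sigma$. It follows that
$$\sum_z\Big[\ln(n+1)-\operatorname{Ent}(\xi_z\mid\mathcal F_z)+\sum_{\alpha\in z}\operatorname{Ent}\big(b_z\mid\mathcal F_z,\pi^z_\alpha(\xi_z)\big)\Big]\le2\Sigma.\tag{10}$$

We show that each bracket is at least $1/(8(n+1))$. Condition on a value of $\mathcal F_z$, and let $\nu$ be the conditional law of $\xi_z$. There are two cases.

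- Suppose some $\nu_j<1/(2(n+1))$. With $\psi(t)=t\ln t-t+1\ge0$,
$$\ln(n+1)-\operatorname{Ent}(\nu)=\frac1{n+1}\sum_j\psi((n+1)\nu_j)\ge\frac{\psi(1/2)}{n+1}>\frac1{8(n+1)}.$$
- Suppose all $\nu_j\ge1/(2(n+1))$. The boundary values of $b_z$ give a $j$ with
$$\Pr(b_z=1\mid\xi_z=j)\le\tfrac12\le\Pr(b_z=1\mid\xi_z=j+1).$$
Let $\alpha$ be the colour of the edge $\{j,j+1\}$. Each value of $b_z$ occurs together with $\xi_z\in\{j,j+1\}$ with probability at least $1/(4(n+1))$. This level set of $\pi^z_\alpha$ contributes at least $\ln2/(2(n+1))$ to the conditional entropy of $b_z$.

So (9) and (10) give $K/(8(n+1))\le4h(1+\ln K)(\ln W+3)$. This contradicts (2) and proves the claim.

*Step 3: a chain of separated forecasts.* Some triple $(\alpha,I,\text{cell})$ is rich at no fewer than $m^{K+1}/s$ values of $i$. Partition $[m]^{Z\cup\{0\}}$ into maximal segments along which the coordinates in $I$ stay fixed and all other coordinates increase by one at each step. Every segment starts at a point with a coordinate equal to $1$, so there are at most $(K+1)m^K$ segments. One of them contains $W$ values of $i$ at which the cell is rich.

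Visit these values in order. At each, choose $\xi$ in the cell so that $\varphi_I(i,\xi)$ is at distance at least $1/K$ from all earlier choices. This is possible because an earlier choice excludes at most one of the $W$ separated candidates. We obtain an $(\alpha,I)$-chain $x_1,\dots,x_W$ whose vectors $\varphi_I(x_j)$ are pairwise at distance at least $1/K$.

*Step 4: the menu.* Let $J=I\cup\{*\}$ and $\varphi_*=0$. Let $G_j$ be the geometric mean of $e^{\varphi_z(x_j)}$ over $z\in J$. By (7) and $\delta n\le2D+2$, we have $e^{-D}\le G_j\le e^{3D+2}$. Set
$$\lambda=\frac{e^{-3D-2}}{K+2},\qquad\kappa=\frac1{13K^2}.$$
The menu consists of $e_*$ and the vectors $g^1,\dots,g^W$, where
$$g^j_z=\frac{\lambda G_j}{p_z(x_j)}\quad(z\in J),\qquad g^j_0=\frac{\kappa\lambda G_j}{p_0(x_j)},$$
and all other entries vanish. Then
$$\langle p(x_j),g^j\rangle=\lambda G_j(|J|+\kappa)<1=\langle p(x_j),e_*\rangle .$$

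For $j'\ne j$ and $z\in J$, put $t_z=\varphi_z(x_j)-\varphi_z(x_{j'})-\ln(G_j/G_{j'})$. These numbers sum to zero. By Step 3, $|t_z-t_*|\ge1/K$ for some $z$, so one of them has absolute value at least $1/(2K)$.

The function $e^t-1-t$ increases away from $0$ and is at least $t^2/3$ on $[-1,1]$. Since $i_z$ is constant along the chain for $z\in I$,
$$\langle p(x_j),g^{j'}\rangle\ge\lambda G_j\sum_{z\in J}e^{t_z}\ge\lambda G_j\Big(|J|+\frac1{12K^2}\Big).$$
So $p(x_j)$ strictly prefers $g^j$ to every other action. By (2), the chain test costs at least
$$\beta\sum_ju_0(x_j)g^j_0\ \ge\ \beta W\kappa\lambda e^{-2D}\ \ge\ \frac{\beta e^{2D}}{13e^2K^2(K+2)}\ \ge\ e^D.\qquad\square$$

### A.4 Proof of Proposition 3.1, Part 2

Let $p$ be a precise forecast. In each copy $c$, restrict it to $\mathcal Y_0$ and apply Lemma 3.2. This gives a test $t(c)$ and a menu $\mathcal M_c$. By averaging, there are a test $t$ and a line parallel to axis $t$ on which the set $C$ of copies with $t(c)=t$ has size $|C|\ge R/|\mathcal T|\ge b$.

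Build a loss $\ell$ as follows. For $c\in C$, list the actions of $\mathcal M_c$ in their order. For every other copy, list the zero vector. Extend each action belonging to copy $c$ by
$$g_+=T^{-2c-1},\qquad g_-=T^{2c-1},$$
and by zero on the remaining labels. Below we omit the common normalizing constant of $\mathcal P$.

Consider the rule that plays, in each copy, that copy's own version of the default of $t$ if $c\in C$, and of the zero vector otherwise. The labels $+$ and $-$ contribute $2R/T\le1$ on each line. The labels in $\mathcal Y_0$ contribute $|C|$ on the chosen line. Any other line meets $C$ at most once, so there they contribute at most $b$. Hence $V(\ell)\le2|C|$.

If $p$ selects at some $(x,c)$ an action belonging to another copy, it pays at least $T\ge|C|e^D$ on the line through $c$ for a point test with head $x$. Otherwise it makes exactly the choices of Lemma 3.2 in every copy of $C$, because the labels $+$ and $-$ add the same amount to all actions of one copy. It then pays at least $|C|e^D$ on the chosen line.

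In both cases, $p$ is not $\rho$-optimal for any $\rho<e^D/2$. $\square$

### A.5 Proof of Proposition 3.1, Part 1

Fix a loss and a copy $c$. Let $\tilde u(x)$ extend $u(x)$ by $T^{2c}$ on $+$, by $T^{-2c}$ on $-$, and by zero elsewhere. Define
$$N_x(g)=F_x(g)+u_0(x)g_0+g_*+T^{2c}g_++T^{-2c}g_- .$$
By (4), $\langle\tilde u(x),g\rangle\le N_x(g)\le e^{\delta h^2}\langle\tilde u(x),g\rangle$. By (5), a positive multiple of $\overline R_{\mathcal Q(x,c)}$ lies between $N_x/(1+\eta)$ and $N_x$ on nonnegative vectors. The recommended action $g^x$ therefore satisfies
$$N_x(g^x)\le(1+\eta)\min_{g\in\ell}N_x(g).\tag{11}$$

Fix a test $t$ with head $x_1$, and let $H=\min_{g\in\ell}\langle\tilde u(x_1),g\rangle$. Every decision rule pays at least $H$ under $\mu_{t,c}$. It suffices to show that $\mathcal Q$ pays at most $(1+\varepsilon)H$. Indeed, each $P\in\mathcal P$ is a nonnegative combination of such measures and the point mass at $(x_\bot,\bot)$, where $\mathcal Q$ is optimal.

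By (11), the head term is at most
$$(1+\eta)e^{\varepsilon/4}H\le(1+\varepsilon/2)H.$$
This settles the point tests.

For an $(\alpha,I)$-chain, abbreviate $F_j=F_{x_j}$, $N_j=N_{x_j}$ and $g^j=g^{x_j}$. Put
$$\nu_j=\min_{g\in\ell}N_j(g),\qquad\tau_j=u_0(x_j)g^j_0 .$$
Since $5K\beta=\varepsilon/2$, it remains to prove $\sum_j\tau_j\le5KH$. Along the chain, $\tilde u(x_j)\le e^\delta\tilde u(x_1)$. As $e^{\delta(h^2+1)}\le2$, we have $\nu_j\le2H$.

Let $z_j\in I$ maximize $u_z(x_j)g^j_z$. Define the *class* of $j$ as the pair consisting of $z_j$ and the value of $\xi_{z_j}$ at $x_j$. Each $\xi_z$ with $z\in I$ takes at most two values on a cell, so there are at most $2K$ classes.

Take $j<j'$ in one class. Let $\bar g$ equal $g^j$ on $I$ and zero elsewhere. We claim that
$$F_{j'}(\bar g)\le F_j(\bar g).\tag{12}$$
Because $\bar g$ is supported on $Z_\alpha$, the maximum defining $F_{j'}(\bar g)$ is attained at some $A$ containing $\alpha$. Indeed, if $\alpha\notin A$ and $|A|=h$, the term vanishes. If $\alpha\notin A$ and $|A|<h$, the term for $A\cup\{\alpha\}$ sums over the same labels of $I$, with coefficients at least as large by (3).

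For $A$ containing $\alpha$, there are three cases.

- If $|A|<h$, then $\pi_A^z$ is constant on edges of colour $\alpha$. So $f^{x_j,A}$ and $f^{x_{j'},A}$ agree on $I$.
- If $A=z_j$, the two terms agree because $j$ and $j'$ are in the same class.
- If $A=z$ for some other $z\in Z$, the term vanishes unless $z\in I$. For $z\in I$, it is at most
$$e^{\delta(h^2+1)}u_z(x_j)g^j_z\ \le\ u_z(x_j)g^j_z+u_{z_j}(x_j)g^j_{z_j}\ \le\ F_j(\bar g).$$

This proves (12).

For $z\in(Z\cup\{0\})\setminus I$, the choice of $\Lambda$ gives $u_z(x_{j'})\le(\eta/2)u_z(x_j)$. Using subadditivity and monotonicity of $F$, together with (4) and (12), we get
$$N_{j'}(g^j)\le N_j(g^j)-\tau_j+\eta N_j(g^j).$$
With (11), this yields
$$\tau_j\le(1+\eta)^2\nu_j-\nu_{j'}\le\nu_j-\nu_{j'}+6\eta H.$$
For the last member of a class, (11) gives $\tau_j\le\nu_j+6\eta H$ directly. Summing over consecutive members of each class, the differences telescope, and
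$$\sum_{j=1}^W\tau_j\le2K\cdot2H+6\eta WH\le5KH.\qquad\square$$
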